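# Equilibrium Revenue of Dynamic Reserve Pricing with Symmetric Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Lahaie, Mirrokni and Zuo (2021) compare dynamic reserve policies by their revenue under truthful bidding and by the local incentive to shade bids. We determine how much revenue such policies can guarantee once buyers act on their incentives. We consider $n\ge2$ patient buyers with i.i.d. values in repeated second-price auctions. Each stage has a continuum of queries, each buyer's reserve is computed from her own bids in the last $m$ stages, and buyers do not react to one another's past play.

We construct a linear (scale-equivariant) policy that needs no knowledge of the value distribution and uses only the reserves $0$ and $\infty$. For every distribution with finite mean, it has an efficient equilibrium whose revenue is at least $m/(m+1)$ of the *first-best welfare*. No policy with memory $m$, linear or not, guarantees a larger fraction, even for log-normal values and even if the seller selects the equilibrium. With the one-stage memory of Deng et al., the answer is therefore exactly one half. In contrast, if buyers can only scale their values uniformly, every symmetric stationary equilibrium of a linear policy earns at most twice the revenue obtained without reserves, and this factor is tight.

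## 1. Introduction

Ad exchanges often compute an advertiser's reserve price from her recent bids, so a patient advertiser bids with future reserves in mind. Deng et al. (2021) quantify this effect with a dynamic incentive compatibility metric, $\mathsf{DIC}$. They call a policy *linear* if scaling the bids scales the reserve, and show that such policies satisfy $\mathsf{DIC}=1-\mathrm{Rev}_{\mathsf{reserve}}/W$. Here $\mathrm{Rev}_{\mathsf{reserve}}$ is the revenue collected at the reserve and $W$ is the buyer's welfare. They then improve this tradeoff with non-linear policies.

Both sides of this tradeoff are measured at truthful bidding, which leaves open what the seller can earn in equilibrium. The known results are discouraging. For i.i.d. buyers, the equilibria found for monopoly reserves and for uniformly random quantile reserves earn no more than a second-price auction without reserves (Tang & Zeng, 2018; Nedelec et al., 2018).

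In this paper, we ask how far *any* policy based on a buyer's own recent bids can go. The limit turns out to be a constant fraction of the first-best welfare. The fraction depends only on the policy's memory, and a linear policy attains it.

**Our Contributions.** All results concern $n\ge 2$ patient i.i.d. buyers in the model of Section 2.

We first introduce the *concentration policy*. It ignores the level of a buyer's bids, and suspends her for $m$ stages if they are too dispersed. For every value distribution with finite mean, it has an efficient equilibrium that earns at least $m/(m+1)$ of the first-best welfare and at least the no-reserve revenue (Theorem 3.2). For atomless distributions with unbounded support, every symmetric stationary equilibrium earns this fraction (Theorem 3.6). Already for $m=1$, the revenue can exceed that of Myerson's auction by an arbitrarily large factor.

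We next prove that $m/(m+1)$ is optimal among all policies with memory $m$, including randomized and non-linear ones (Theorem 4.1 and Corollary 4.2). This bound also covers asymmetric and non-stationary equilibria.

Finally, we restrict buyers to uniform bidding, the behavior that $\mathsf{DIC}$ measures. Symmetric stationary equilibria of linear policies then earn at most twice the no-reserve revenue, and the factor is tight (Theorem 5.1). Buyers with richer strategies can thus be made to pay unboundedly more.

The concentration policy requires a seller who can commit. Its equilibrium uses the buyers' knowledge of the distribution and may involve overbidding on individual queries. We give no revenue guarantee for its asymmetric or non-stationary equilibria. Infinite reserves and the continuum of queries can both be removed, at the price of a vanishing error in the revenue and in the equilibrium condition (Proposition 6.1).

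**Related Work.** The closest work is that of Tang & Zeng (2018), whose buyers choose the distributions they present to a prior-dependent auction. For several families of auctions with i.i.d. buyers, they bound the equilibrium revenue by the second-price revenue. Abeille et al. (2018) and Nedelec et al. (2018) derive shading strategies against monopoly reserves, and the latter observe that overbidding at low values can pay off. Our construction shows that the second-price bound does not extend to all linear reserve rules, even up to a constant factor.

With a known prior, linking auctions over time can beat Myerson's revenue by an unbounded factor (Papadimitriou et al., 2016; Ashlagi et al., 2016). Agrawal et al. (2019) obtain about a quarter of the first-best welfare from forward-looking i.i.d. buyers, using first-price auctions and permanent demotion. Their behavioral assumptions are weaker than ours, but their seller knows the distribution. We use no prior, work with bounded memory, and find the exact constant. Competition is essential, since Amin et al. (2013) rule out no-regret pricing against a single patient buyer. Mechanisms that price a buyer using information from *other* buyers (Caillaud & Robert, 2005; Kanoria & Nazerzadeh, 2014) lie outside the class we study.

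We borrow three ideas. Constraining the distribution of an agent's reports is due to Jackson & Sonnenschein (2007), whose constraint depends on the prior. Our equilibrium is built by ironing, or weighted isotonic regression (Barlow et al., 1972; Myerson, 1981). Averaging over shaded deviations, as in Section 5, follows Syrgkanis & Tardos (2013).

## 2. Preliminaries

There are $n\ge2$ buyers with quasi-linear utilities. Values are independent across buyers and queries, with a common distribution $F$ on $\mathbb R_{\ge0}$ that has finite positive mean. Let $q$ be its quantile function, so a buyer of uniform *type* $\kappa\in(0,1)$ has value $q(\kappa)$.

Each query is sold by a second-price auction with lazy personalized reserves. The highest bidder, with ties broken uniformly, wins if her bid is at least her reserve. She pays the larger of her reserve and the highest competing bid.

Let $x(\kappa)=\kappa^{n-1}$. The first-best welfare and the truthful no-reserve revenue are
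$$\mathrm{Wel}=n\int_0^1 q\,x\,d\kappa,\qquad \mathrm{SPA}=n\int_0^1\!\!\int_0^\kappa q\,dx\,d\kappa .$$
Let $\mathrm{Mon}=\sup_p p\Pr[v\ge p]$. A truthful buyer who faces a price independent of her value pays at most $\mathrm{Mon}$ in expectation. Hence $\mathrm{SPA}$, Myerson's revenue, and the truthful revenue of every reserve policy are all at most $n\cdot\mathrm{Mon}$.

### 2.1. A Multi-stage Model

Each stage $t=1,2,\dots$ contains a unit mass of queries. A *stage strategy* is a possibly randomized map from values to bids whose bid distribution has finite mean. The seller observes each buyer's bid distribution at the end of the stage.

### 2.2. Reserve Pricing Policy

A *policy with memory $m\ge1$* maps the list of a buyer's last $\min(m,t-1)$ bid distributions to a distribution over $[0,\infty]$. Her reserve for stage $t$ is drawn from it, using fresh randomness for each buyer and stage. Reserves may lie outside the range of past bids. A policy is *linear* if multiplying all bids in the list by $\beta>0$ multiplies the reserve by $\beta$ in distribution.

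### 2.3. Equilibrium

A buyer chooses her stage strategy based on the time, her own past bids, her past and current reserves, and private randomness. She does not condition on her opponents' play or on auction outcomes. This excludes folk-theorem constructions in which buyers punish each other. As in Deng et al. (2021), the highest competing bid is then independent of her value, bid and reserve, and she cannot affect its distribution.

A profile is an *equilibrium* if every unilateral deviation satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}(u_t'-u_t)\le0,$$
where $u_t$ and $u'_t$ are the buyer's expected stage utilities before and after deviating. The revenue $\mathrm{Rev}$ is the limit superior of the average expected stage revenue. A profile is *symmetric stationary* if all buyers use the same stage strategy in every stage.

## 3. A Linear Policy Based on Bid Concentration

Let $\alpha=(n-1)/m$.

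**Definition 3.1 (Concentration Policy).** *A bid distribution with quantile function $b$ is concentrated if $b(\kappa)/\kappa^\alpha$ is non-increasing on $(0,1)$. The concentration policy sets the reserve to $0$ if all bid distributions in its memory are concentrated, and to $\infty$ otherwise.*

Scaling the bids never changes this reserve. The policy is therefore linear, with $\mathsf{DIC}=1$ and $\mathrm{Rev}_{\mathsf{reserve}}=0$. On the tradeoff of Deng et al. it occupies the same point as using no reserve at all. Its equilibrium revenue can be very different.

**Theorem 3.2.** *For every $n\ge2$, $m\ge1$ and $F$, the concentration policy has a symmetric stationary equilibrium in which each query goes to a buyer of highest value, and*
$$\mathrm{Rev}\ge\max\Big\{\frac{m}{m+1}\,\mathrm{Wel},\ \mathrm{SPA}\Big\}.$$

The idea is that a winner who faces concentrated bids pays, on average, at least $m/(m+1)$ of her bid. Competition then sets the level of the bids so that winning bids equal winning values on average.

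We begin with the problem of a single buyer. A concentrated quantile function $b$ is continuous and bounded, and it is either positive on $(0,1)$ or identically zero. Extend it to $[0,1]$ by continuity. If the opponents' bids follow $b$, the highest competing bid is $Y=b(K)$, where $K$ has distribution function $x$. Define
$$C(\kappa)=\int_0^\kappa b\,dx,\qquad u(v,\kappa)=v\,x(\kappa)-C(\kappa)=\int_0^\kappa(v-b)\,dx .$$

At reserve $0$, write the winning probability of a bid $z$ as $x(k(z))$. The function $k$ is non-decreasing, with $k(z)\le\kappa$ if $z<b(\kappa)$ and $k(z)\ge\kappa$ if $z>b(\kappa)$. The expected payment is $C(k(z))$. This remains true with ties, since every tie that is won costs $z$. So bidding $z$ with value $v$ yields utility $u(v,k(z))$.

Concentration gives $b(s)\ge b(\kappa)(s/\kappa)^\alpha$ for $s\le\kappa$. Integrating,
$$C(\kappa)\ge\frac{n-1}{n-1+\alpha}\,b(\kappa)x(\kappa)=\frac m{m+1}\,b(\kappa)x(\kappa).\tag{1}$$

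The equilibrium bids come from ironing $q(\kappa)/\kappa^\alpha$. The next lemma is proved in Appendix A.1.

**Lemma 3.3.** *There are a positive concentrated quantile function $b$ and countably many disjoint open intervals in $(0,1)$, called blocks, such that $b=q$ outside the blocks. On each block $(l,h)$:*

1. *$b(\kappa)=c\kappa^\alpha$ for a constant $c>0$.*
2. *$q\ge b(l)$, and if $h<1$ then $q\le b(h)$.*
3. *$\int_l^h(q-b)\,x\,d\kappa=0$, and $\int_l^h(q-b)\,x\,g\,d\kappa\le0$ for every non-increasing $g\ge0$ with $xg$ bounded.*

Fix this $b$. Taking $g(s)=(n-1)\mathbf 1\{s<k\}/s$ in property 3 gives
$$\int_l^k(q-b)\,dx\le0\qquad\text{for all }k\in[l,h].\tag{2}$$

In the proposed equilibrium, type $\kappa$ bids $b(\kappa)$. Since $b$ is strictly increasing on blocks, types that share a bid all bid their value. Ties therefore affect neither efficiency nor utility, and each buyer's stage utility is
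$$U^*=\int_0^1u(q(\kappa),\kappa)\,d\kappa .$$
We consider first the deviations that avoid suspension, and then those that trigger it.

**Lemma 3.4.** *Against these opponents and at reserve $0$, no stage strategy with a concentrated bid distribution earns more than $U^*$.*

*Proof.* Let $\tilde b$ be the quantile function of the deviating bids. The payment depends only on $\tilde b$, and the winning probability is non-decreasing in the bid. By the rearrangement inequality, we may assume that type $\kappa$ bids $\tilde b(\kappa)$. Types outside the blocks were bidding truthfully and cannot gain.

Fix a block $(l,h)$. Let $\tilde k(\kappa)$ be the point of $[l,h]$ nearest to $k(\tilde b(\kappa))$. By property 2, replacing $k(\tilde b(\kappa))$ with $\tilde k(\kappa)$ does not decrease $u(q(\kappa),\cdot)$. On the block we have $x=(b/c)^m$, so
$$g(\kappa):=\frac{x(\tilde k(\kappa))}{x(\kappa)}=\operatorname{median}\Big\{\frac{x(l)}{x(\kappa)},\ \Big(\frac{\tilde b(\kappa)}{c\kappa^\alpha}\Big)^m,\ \frac{x(h)}{x(\kappa)}\Big\}.$$
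All three functions are non-increasing, hence so is $g$. Also $xg\le1$. Since $b$ is non-decreasing,
$$u(q(\kappa),\tilde k(\kappa))-u(q(\kappa),\kappa)\le\big(q(\kappa)-b(\kappa)\big)\,x(\kappa)\,\big(g(\kappa)-1\big).$$
By property 3, the right side has a non-positive integral over the block. □

**Lemma 3.5.** *The largest possible stage utility against these opponents, $\Phi=\mathbb E[(v-Y)_+]$, satisfies $\Phi\le(m+1)U^*$.*

*Proof.* We have $\Phi=\int_0^1\max_k u(q(\kappa),k)\,d\kappa$. Outside the blocks, the maximum is $u(q(\kappa),\kappa)\ge0$. It remains to compare the two integrals on each block $(l,h)$.

Let $\phi=b(l)x(l)-C(l)\ge0$. Fix $\kappa\in(l,h)$ and put $v=q(\kappa)$. By property 2, the maximum is attained at some $k\in[l,h]$. Using (2), then monotonicity of $q$, then $q\ge b(l)$,
$$\begin{aligned}u(v,k)&\le u(v,l)+\int_l^k(v-q)\,dx\le u(v,l)+\int_l^\kappa(v-q)\,dx\\&\le u(v,l)+(v-b(l))\big(x(\kappa)-x(l)\big)=\phi+(v-b(l))\,x(\kappa).\end{aligned}$$
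By the equality in property 3, the block contributes at most $\int_l^h[\phi+(b-b(l))x]\,d\kappa$ to $\Phi$. By the same equality, it contributes exactly $\int_l^h(bx-C)\,d\kappa$ to $U^*$.

Property 1 gives $C(\kappa)-C(l)=\frac m{m+1}\big(b(\kappa)x(\kappa)-b(l)x(l)\big)$. Therefore, on the block,
$$(m+1)(bx-C)=(m+1)\phi+bx-b(l)x(l)\ge\phi+(b-b(l))\,x .\qquad\square$$

*Proof of Theorem 3.2.* Consider any deviation. A stage with reserve $0$ and non-concentrated bids earns at most $\Phi$, and is followed by $m$ stages that earn $0$. By Lemma 3.5, these $m+1$ stages together earn at most $(m+1)U^*$. Such groups of stages are disjoint.

Every other stage has either an infinite reserve or concentrated bids. It earns at most $U^*$, by $U^*\ge0$ or by Lemma 3.4. So the first $T$ stages earn at most $TU^*+\Phi$, and the profile is an equilibrium.

The allocation is efficient, so $\mathrm{Rev}=\mathrm{Wel}-nU^*=n\int_0^1C\,d\kappa$. By (1) and property 3,
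$$\mathrm{Rev}\ge\frac m{m+1}\,n\int_0^1bx\,d\kappa=\frac m{m+1}\,\mathrm{Wel}.$$
Summing (2) over blocks gives $C(\kappa)\ge\int_0^\kappa q\,dx$, and hence $\mathrm{Rev}\ge\mathrm{SPA}$. □

For example, take $n=2$, $m=1$ and standard exponential values. Then $q(\kappa)/\kappa$ is increasing, $(0,1)$ is a single block, and the equilibrium bids are uniform on $[0,9/4]$. The revenue is $3/4=\mathrm{Wel}/2$. In comparison, $\mathrm{SPA}=1/2$, and Myerson's auction with truthful buyers earns $2/e-1/(2e^2)\approx0.668$.

For distributions such as the log-normal, the guarantee requires no selection among symmetric stationary equilibria. The proof is in Appendix A.2.

**Theorem 3.6.** *If $F$ is atomless and has unbounded support, then every symmetric stationary equilibrium of the concentration policy is efficient and has $\mathrm{Rev}\ge\frac m{m+1}\mathrm{Wel}$.*

## 4. A Matching Bound for Linear and Non-linear Policies

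A buyer can rewrite a memory of length $m$ in $m$ stages, and then bid freely for one stage. A non-linear policy can make the rewriting costly, but the cost becomes negligible when values are large.

**Theorem 4.1.** *Fix a policy $M$ with memory $m$ and a distribution $F$, and let $\gamma=\mathrm{Mon}/\mathbb E[v]\in(0,1]$. Let $R(s)$ be the supremum of $\mathrm{Rev}/\mathrm{Wel}$ over all equilibria when values are multiplied by $s$, with $R(s)=0$ if there are none. Then*
$$\limsup_{s\to\infty}R(s)\le\frac{m+n\gamma\ln(1/\gamma)}{m+1-\gamma}.$$
*If $M$ is linear, the bound holds for every $s>0$.*

*Proof.* Let $a$ be the supremum, over lists of $m$ bid distributions, of the probability that $M$ returns a finite reserve. Fix $\eta>0$. Choose a list $\mathcal D$ and a finite constant $\Gamma$ such that $\Pr_{r\sim M(\mathcal D)}[r\le\Gamma]\ge a-\eta$ and the means of the distributions in $\mathcal D$ sum to at most $\Gamma$. Neither choice depends on $s$.

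Fix a scale $s$, an equilibrium and a buyer, and let $\mu$ be her mean value at this scale. In stage $t$, let $V_t$ be the expected value she wins, $P_t$ her expected payment, and $Y_t$ the highest competing bid. Put $\Phi_t=\mathbb E[(v-Y_t)_+]$.

We first bound the value she wins. On every query,
$$v\le(v-Y_t)_++\gamma Y_t+\big(\min(v,Y_t)-\gamma Y_t\big)_+ .$$
Take expectations over the queries she wins, for $t>m$.

- Winning requires a finite reserve. This event has probability at most $a$ and is independent of $(v,Y_t)$. So the first term contributes at most $a\Phi_t$.
- A winner pays at least $Y_t$. So the second term contributes at most $\gamma P_t$.
- Given $Y_t=y$, the third term has mean $\int_{\gamma y}^y\Pr[v>z]\,dz\le\gamma\mu\ln(1/\gamma)$, because $\Pr[v>z]\le\gamma\mu/z$.

Hence
$$V_t\le a\Phi_t+\gamma P_t+\gamma\mu\ln(1/\gamma).\tag{3}$$

Next, for each $j\in\{0,\dots,m\}$, consider the following deviation. In each stage $t>m$ with $t\equiv j\pmod{m+1}$, she bids truthfully. In the preceding $m$ stages, she submits bids distributed as in $\mathcal D$. In any remaining initial stages, she bids $0$.

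Payments never exceed bids, so each run of $\mathcal D$ costs at most $\Gamma$. The truthful stage $t$ earns
$$\mathbb E\big[(v-\max(Y_t,r))_+\big]\ge\Pr[r\le\Gamma]\,\Phi_t-\Gamma\ge a\Phi_t-\eta\mu-\Gamma .$$
Adding the equilibrium conditions for these $m+1$ deviations gives
$$(m+1)\sum_{t\le T}(V_t-P_t)\ge\sum_{t\le T}\big(a\Phi_t-\eta\mu-2\Gamma\big)-o(T).$$
Substituting (3),
$$(m+1-\gamma)\sum_{t\le T}P_t\le m\sum_{t\le T}V_t+T\big(\gamma\mu\ln(1/\gamma)+\eta\mu+2\Gamma\big)+o(T).$$

Now sum over buyers. The value won in a stage is at most $\mathrm{Wel}$, and $\mu\le\mathrm{Wel}$. Thus
$$(m+1-\gamma)\,\frac{\mathrm{Rev}}{\mathrm{Wel}}\le m+n\gamma\ln(1/\gamma)+n\eta+\frac{2n\Gamma}{\mathrm{Wel}}.$$
Let $s\to\infty$ and then $\eta\to0$. For a linear policy, scaling all values and bids maps equilibria to equilibria, so $R$ is constant. □

**Corollary 4.2.** *For every $n\ge2$, every $\varepsilon>0$ and every policy with memory $m$, there is a log-normal $F$ for which every equilibrium has $\mathrm{Rev}\le\big(\frac m{m+1}+\varepsilon\big)\mathrm{Wel}$.*

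*Proof.* Let $\ln v\sim\mathcal N(\nu,\sigma^2)$ and $Z\sim\mathcal N(\nu+\sigma^2,\sigma^2)$. A change of measure gives
$$p\Pr[v\ge p]=\mathbb E[v]\cdot\mathbb E\big[e^{-(Z-\ln p)}\mathbf 1\{Z\ge\ln p\}\big]\le\frac{\mathbb E[v]}{\sigma\sqrt{2\pi}},$$
since the density of $Z$ is at most $1/(\sigma\sqrt{2\pi})$. So $\gamma\to0$ as $\sigma\to\infty$. Apply Theorem 4.1 with $\sigma$ large and then $\nu$ large. □

The optimal guarantee is therefore exactly $m/(m+1)$. In particular, it cannot be improved by Box–Cox policies whose weights come from the buyer's own bids, or by the quantile-plus-constant policies suggested by Deng et al. (2021). The same log-normal distributions have $n\cdot\mathrm{Mon}/\mathrm{Wel}\to0$. On them, the concentration policy earns unboundedly more than any policy earns from truthful buyers.

## 5. Linear Policy under Uniform Bidding

In the *uniform bidding game*, every stage strategy, including those used in deviations, has the form $v\mapsto\beta v$ with $\beta\ge0$. The multiplier may change between stages.

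**Theorem 5.1.** *For every $n\ge2$, every $F$ and every linear policy with any memory $m$, each symmetric stationary equilibrium of the uniform bidding game has $\mathrm{Rev}\le2\,\mathrm{SPA}$. The constant cannot be reduced, even for $n=2$, $m=1$ and reserves set at a fixed quantile.*

*Proof.* Let $\beta$ be the common multiplier, and assume $\mathrm{Rev}>0$. Fix a buyer with value $v$, and let $y$ be the highest competing value. After stage $m$, her reserve is $\beta\rho$, where $\rho$ is independent of $(v,y)$. If she switches permanently to the multiplier $\lambda\beta$, linearity turns it into $\lambda\beta\rho$. Let $E$ be the event that she wins in equilibrium and $v>0$.

We first show that $\beta\le1$. Otherwise, truthful bidding earns $(v-\max(\rho,\beta y))_+$. This is at least her equilibrium utility on every query, and strictly more on $E\cap\{v<\beta y\}$. That event has positive probability, because $\Pr[E]>0$ and $\Pr[v/\beta<y\le v]>0$ for $F$-almost every $v>0$.

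Define $H(z)=2(1-\beta)z+3\beta z^2$. For $z\in[0,1]$,
$$\int_z^1H(\lambda)\,d\lambda\ge1-z,\qquad(1-\beta z)H(z)\le(2-\beta)z.\tag{4}$$
The first inequality holds because $H$ is increasing and has integral $1$. In the second, the right side minus the left equals $\beta z\,[(1-\beta)(1-z)+\beta(1-3z+3z^2)]\ge0$.

On $E$, put $z=y/v$ and $p=\max(\rho,y)/v\in[z,1]$, so that she pays $v\beta p$. Switching to $\lambda\beta$ with $\lambda\in(0,1)$ changes her utility only on $E$. The change there is $v\,g(\lambda)$, where
$$g(\lambda)=\begin{cases}-(1-\beta p),&\lambda<z,\\ \beta\big(p-\max(\lambda p,z)\big),&\lambda>z.\end{cases}$$
We claim that
$$\beta p\le2z+\int_0^1g\,dH.\tag{5}$$
The right side is concave in $p$, so it suffices to check $p=z$ and $p=1$. For $p=z$, the integral is $-(1-\beta z)H(z)\ge\beta z-2z$. For $p=1$, integration by parts and (4) give
$$\int_0^1g\,dH=-(1-\beta z)H(z)+\beta\int_z^1H(\lambda)\,d\lambda\ge\beta-2z .$$

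Multiply (5) by $v\mathbf 1_E$ and take expectations. No deviation is profitable, so her expected payment is at most $2\,\mathbb E[y\mathbf 1_E]$. Summing over buyers gives $\mathrm{Rev}\le2\,\mathrm{SPA}$. The matching example is in Appendix A.3. □

For the log-normal distributions of Corollary 4.2, $\mathrm{SPA}/\mathrm{Wel}\to0$. The guarantee of Theorem 3.2 thus relies on buyers being able to change the shape of their bids.

## 6. Finite Stages and Finite Reserves

Suppose each stage has $N$ queries, with utility and revenue averaged per query. Let $\delta=N^{-1/3}$. A stage *passes* if the buyer's empirical bid distribution is within Kolmogorov distance $\delta$ of a concentrated distribution.

Set her reserve to $0$ if all stages in memory pass. Otherwise, set it to $Z$ times the largest average bid among the failing stages in memory, where $\ln Z$ is uniform on $[N,2N]$. This policy is linear, has finite reserves, and does not depend on $F$. The randomness stops a buyer from steering her reserve to a moderate level and using it to filter out her own low bids.

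**Proposition 6.1.** *Fix $n$, $m$ and $F$. Under this policy, the bids of Theorem 3.2 earn revenue at least $\frac m{m+1}\mathrm{Wel}-o(1)$. Moreover, no deviation increases a buyer's long-run average utility by more than $o(1)$. Both errors vanish as $N\to\infty$.*

The proof is in Appendix A.4.

## 7. Conclusions

For patient i.i.d. buyers who do not react to each other, the best equilibrium revenue guarantee of a policy that remembers $m$ stages of a buyer's own bids is $m/(m+1)$ of the first-best welfare. Non-linear policies can improve the local tradeoff at truthful bidding, but they do not improve this guarantee. The optimal policy constrains the shape of the bids and lets competition determine their level.

Two questions remain open. The first is what can be guaranteed with asymmetric or correlated buyers. The second is how much revenue is possible if each reserve must lie within the range of the buyer's past bids.

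## Appendix

## A. Omitted Proofs

### A.1. Proof of Lemma 3.3

Let $\omega(\kappa)=\int_0^\kappa s^\alpha x(s)\,ds$. Define a continuous non-decreasing function $\Lambda$ on $[0,\omega(1)]$ by $\Lambda(\omega(\kappa))=\int_0^\kappa qx\,ds$. Its least concave majorant $\bar\Lambda$ is continuous, agrees with $\Lambda$ at both endpoints, and is affine on each component of $\{\bar\Lambda>\Lambda\}$. The blocks are the preimages of these components under $\omega$.

If $\kappa\in(0,1)$ lies in no block, the one-sided derivatives at $\omega(\kappa)$ satisfy
$$\bar\Lambda'_-\le\Lambda'_-=\frac{q(\kappa-)}{\kappa^\alpha}\le\frac{q(\kappa+)}{\kappa^\alpha}=\Lambda'_+\le\bar\Lambda'_+\le\bar\Lambda'_- ,$$
so they are all equal. Hence the concave function $\bar\Lambda$ is differentiable in the interior, and its derivative is continuous.

Set $b(\kappa)=\kappa^\alpha\bar\Lambda'(\omega(\kappa))$. This function is continuous, equals $q$ outside the blocks, and equals $c\kappa^\alpha$ with $c\ge0$ on each block. It is therefore non-decreasing, and it is concentrated by concavity. Since $\Lambda(\omega(1))>0$, it is not identically zero, so it is positive. This proves property 1.

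Property 2 holds because $b=q$ at block endpoints in $(0,1)$, while $b(l)=0$ if $l=0$.

For property 3, note that for $\kappa\in[l,h]$,
$$\int_l^\kappa(q-b)x\,ds=(\Lambda-\bar\Lambda)(\omega(\kappa))\le0,$$
with equality at $\kappa=h$. Write $g=\int_0^\infty\mathbf 1\{g>\theta\}\,d\theta$. Each set $\{g>\theta\}$ is an initial segment of the block. Fubini's theorem applies because $xg$ is bounded, and gives $\int_l^h(q-b)xg\,d\kappa\le0$. □

### A.2. Proof of Theorem 3.6

Let $b$ be the quantile function of the equilibrium bids. If $b$ is not concentrated, every buyer has long-run utility $0$. Repeatedly bidding $0$ for $m$ stages and then truthfully for one stage earns at least $\mathbb E[(v-Y)_+]/(m+1)$ on average. This is positive because $F$ is unbounded. So $b$ is concentrated, and the equilibrium stage strategy is optimal among concentrated ones at reserve $0$.

The winning probability is strictly increasing on the range of the continuous function $b$, and $q$ is strictly increasing. By the equality case of the rearrangement inequality, almost every type $\kappa$ bids $b(\kappa)$.

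We next show that $b$ is strictly increasing. It is not identically zero, since a constant positive bid would then win every query for free. Suppose that $b=z>0$ on a maximal interval $[l,h]$ with $l<h$. These types tie with positive probability, and win a tie with probability strictly between $0$ and $1$. Since $q$ is strictly increasing, they gain strictly by winning the ties exactly when $q(\kappa)>z$. By continuity of this gain in the cutoff, there is an $s\in(l,h)$ such that losing the ties for $\kappa<s$ and winning them for $\kappa>s$ is also strictly profitable.

For $0<\eta\le\alpha$, define
$$b_\eta(\kappa)=\begin{cases}\min\{b(\kappa),\,z(l/s)^\eta\},&\kappa<l,\\ z(\kappa/s)^\eta,&l\le\kappa\le h,\\ \max\{b(\kappa),\,z(h/s)^\eta\},&\kappa>h.\end{cases}$$
This function is continuous and non-decreasing, and $b_\eta(\kappa)/\kappa^\alpha$ is non-increasing on each piece. So it is concentrated. As $\eta\to0$, each type outside $[l,h]$ eventually bids $b(\kappa)$, and the outcomes of the types inside converge to the tie resolution above. By dominated convergence, $b_\eta$ is profitable for small $\eta$, a contradiction. Hence $b$ is strictly increasing and the allocation is efficient.

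Finally, for every $\lambda>0$ the bids $b(\min(\lambda\kappa,1))$ are concentrated. They earn
$$\int_0^1u\big(q(\kappa),\min(\lambda\kappa,1)\big)\,d\kappa ,$$
which must be maximized at $\lambda=1$. Since $b$ is bounded and $q$ is integrable, we may differentiate under the integral. This gives $\int_0^1(q-b)x\,d\kappa=0$. By (1),
$$\mathrm{Rev}=n\int_0^1C\,d\kappa\ge\frac m{m+1}\,n\int_0^1bx\,d\kappa=\frac m{m+1}\,\mathrm{Wel}.\qquad\square$$

### A.3. Tightness in Theorem 5.1

Take $n=2$, a small $\varepsilon>0$, and $\beta=3\varepsilon$. Define $c\in(0,1)$ by
$$\frac c{1-c}=\frac{9\varepsilon^2(1-\varepsilon)^2}{(1-\beta)(1-\varepsilon^3)}.$$
A value is uniform on $[\varepsilon,1]$ with probability $c$, and is $0$ otherwise. Given the last bid distribution $D$, the reserve is the quantile $\inf\{z:D(z)>1-c\}$. This equals $\varepsilon$ times the buyer's last multiplier. We show that always using $\beta$ is an equilibrium.

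Suppose a buyer used the multiplier $a\beta$ in the last stage and uses $\lambda\beta$ now. Let $y$ be her opponent's value. Separating the cases $y=0$ and $y>0$, her utility is at most $A(a)+B(\lambda)$, where
$$A(a)=(1-c)\,\mathbb E[(v-a\beta\varepsilon)_+],\qquad B(\lambda)=\mathbb E\big[(v-\beta y)_+\mathbf 1\{0<y<\lambda v\}\big].$$
Equality holds at $a=\lambda=1$. Both functions are bounded, so after summing over stages it suffices to show that $A(\lambda)+B(\lambda)$ is maximized at $\lambda=1$.

For $\lambda\ge1/\beta$, $B$ is constant and $A$ is non-increasing. On $[0,1/\beta]$, we have $A'=-(1-c)c\beta\varepsilon$ and $B'=c^2\psi/(3(1-\varepsilon)^2)$, where
$$\psi(\lambda)=(1-\beta\lambda)\cdot\begin{cases}(1-\varepsilon^3/\lambda^3)_+,&\lambda\le1,\\(\lambda^{-3}-\varepsilon^3)_+,&\lambda\ge1.\end{cases}$$
By the choice of $c$, the derivative $(A+B)'$ is a positive constant times $\psi-\psi(1)$. It is non-positive on $[1,1/\beta]$.

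On $[0,1]$, $\psi$ vanishes up to $\varepsilon$ and is log-concave afterwards. So $A+B$ first decreases and then increases on $[0,1]$, and its maximum there is at an endpoint. The maximum is at $1$, because
$$\int_0^1\psi\,d\lambda\ge1-\frac{3\varepsilon}2-\frac\beta2=1-\beta\ge\psi(1).$$

The profile is thus an equilibrium. Counting only the queries with exactly one positive value,
$$\mathrm{Rev}\ge2(1-c)c\beta\varepsilon=\frac{2c^2\psi(1)}{3(1-\varepsilon)^2},\qquad\text{while}\qquad\mathrm{SPA}=\frac{c^2(1+2\varepsilon)}3 .$$
The ratio of these two expressions tends to $2$ as $\varepsilon\to0$. □

### A.4. Proof of Proposition 6.1

Under the proposed bids, a stage fails with probability at most $2e^{-2N\delta^2}=o(1)$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Bids are bounded, and reserves are independent of the current values. So revenue and utility are within $o(1)$ of their values in Theorem 3.2.

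Now consider a deviating buyer. On each query, $Y$ is independent of her value, bid and reserve. Her expected stage utility is therefore the expectation of what the empirical joint distribution of her values and bids would earn against $Y$. Transport its value marginal to $F$, keeping the bids fixed. This changes the utility by at most the Wasserstein-1 distance between her empirical value distribution and $F$, whose expectation is $o(1)$.

It therefore suffices to bound the utility of stage strategies in the continuum model. At any reserve $r$, this utility is at most $\Phi$. We also have three sharper bounds, each uniform over strategies.

1. If $r\ge1/\delta$, the utility is at most $\mathbb E[(v-1/\delta)_+]=o(1)$.
2. If the mean bid is at most $\delta$, she wins with probability at most $\sqrt\delta+\Pr[Y\le\sqrt\delta]$. This is $o(1)$ because $Y>0$ almost surely. Since $v$ is integrable, the utility is at most $o(1)$.
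3. If $r\le\delta$ and the stage passes, the utility is at most $U^*+o(1)$.

To prove the third bound, note that lowering the reserve to $0$ costs her at most $\delta$, since the added wins have prices below $\delta$. Her bid quantile function $b_1$ satisfies $b_1(\kappa)\le b_2(\kappa+\delta)$ for $\kappa<1-\delta$, where $b_2$ is the nearby concentrated quantile function. By rearrangement, the value she wins exceeds that won under $b_2$ by at most $\int_{1-\delta}^1q\,d\kappa$. The expected payment is a monotone function of the bid with range in $[0,\mathbb E[Y]]$, so the two payments differ by at most $\delta\,\mathbb E[Y]$. Lemma 3.4 now gives the bound.

Given any history, $\Pr[\delta<r<1/\delta]\le2\ln(1/\delta)/N=o(1)$. Stages with such a reserve contribute at most $o(1)$ to the average utility.

The only stages not yet covered have $r\le\delta$, fail the test, and have mean bid above $\delta$. Each is followed by $m$ stages with $r\ge e^N\delta\ge1/\delta$. These groups of $m+1$ stages are disjoint, and by Lemma 3.5 each earns at most $\Phi+o(1)\le(m+1)U^*+o(1)$. The deviator's long-run average utility is therefore at most $U^*+o(1)$. □
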